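# Principal Charts: When Do Local Principal Directions Form a Coordinate System?

Claude

*Autonomous unpublished manuscript*

Principal flows are steered by the eigenvector fields of a kernel-weighted tangent covariance. We ask whether these fields, like ordinary principal axes, are the coordinate directions of a chart. For a smooth kernel on a convex domain of a Riemannian manifold of dimension $d\ge3$, we show that this holds for all samples if and only if the curvature is constant and the kernel is matched to it. The matched kernels at curvature $0$, $1$, and $-1$ are $1$, $(\sin r/r)^2$, and $(\sinh r/r)^2$. Every other real analytic metric and kernel gives the opposite extreme. For almost every sample of size $n\ge d$, any two eigenvector fields generate the tangent space under Lie brackets at almost every point. If $n\ge d+1$, they also do so at any Fréchet mean in the domain. Both sample sizes are best possible. We obtain a global result for the Gaussian kernel on locally symmetric spaces, and for the unweighted covariance on spheres and hyperbolic spaces. There, if $n\ge4d^4$, almost surely any two points at which the eigenvalues are distinct can be joined by following the first and second principal directions alone.

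KEY WORDS: Bracket-generating distribution; Confocal quadrics; Covariance tensor field; Principal flow; Principal subbundle; Symmetric space.

## 1. INTRODUCTION

Principal component analysis (PCA) gives more than a ranked list of directions, because in a vector space those directions fit together into a coordinate system. At least three familiar practices depend on this fact:

1. Assigning scores to a point, so that motion along one component leaves the other scores unchanged.
2. Summarizing the data by a $k$-dimensional surface that is everywhere tangent to the first $k$ components.
3. Speaking of residual variation, meaning displacement that no amount of motion along the leading components can produce.

On a manifold, or when the covariance is localized, the principal directions change from point to point. It is then unclear whether any of these practices remains available.

Panaretos, Pham, and Yao (2014) attach a kernel-weighted tangent covariance to each point of the manifold (see also Balov 2008). Their $k$th principal flow is a curve that maximizes the work done by the $k$th eigenvector field, scaled by its eigenvalue. They treat the orders one at a time. Their examples lie on surfaces, where two transverse direction fields always define local coordinates, so the compatibility of the different orders does not arise.

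Later work falls into two groups. The first studies special geometries with exact solutions. In Euclidean space, the principal axes about a moving point are normal to a family of confocal quadrics. This goes back to Binet (1813), and Dragović and Gajić (2022) developed it statistically in all dimensions. Confocal coordinates on spheres are also classical (see Izmestiev and Tabachnikov 2016), as are the conformal Killing tensors that generate such coordinates (Crampin 2003). Tabaghi et al. (2023) showed that a squared-sine loss reduces spherical PCA to an eigenvalue problem.

The second group designs methods that do not need compatibility. It includes the principal sub-manifolds of Yao and Pham (2016), the nested submanifolds of Su and Yao (2025), and the principal subbundles of Akhøj et al. (2023). The last is the closest to our subject. It equips the span of the leading eigenvectors with a sub-Riemannian distance, which is finite if that span is bracket generating on a connected domain. Its authors expect integrability to fail in practice, and state that they do not know whether bracket generation holds (their sec. 4.1).

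We ask which manifolds and kernels make the principal directions into coordinates, and what happens for the others. General theory does not settle this. Haantjes (1955) gives a test for one given tensor field, and Lobry (1972) shows that a generic pair of vector fields is bracket generating. Covariance fields of $n$ points, however, form a finite-dimensional family, and Binet's theorem shows that such a family can consist entirely of exceptions.

After identifying the obstruction (Section 2), we prove that each constant curvature admits exactly one compatible kernel, and that no other geometry admits any (Section 3). The sufficiency half is essentially classical, and the contribution is the converse. For analytic metrics and kernels, we then show that there is no intermediate behavior: outside the compatible cases, any two principal directions generically generate all the others (Section 4). In several standard settings, and for large enough samples, this holds at every point where the eigenvalues are distinct (Section 5). That result also answers the question of Akhøj et al., for almost every such sample, for the locally centered Gaussian covariance of their Euclidean experiments. Section 6 gives explicit examples, and the proofs are in the Appendix.

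## 2. PRINCIPAL CHARTS

### 2.1 Preliminaries

Let $M$ be a complete Riemannian manifold of dimension $d\ge3$, with distance $\rho$. The data lie in a *convex domain* $B$. By this we mean a nonempty open set in which no point belongs to the cut locus of another, and which contains the minimizing geodesic between any two of its points. Write $\Delta\le\infty$ for its diameter.

A *kernel* is a smooth, even, nonnegative function $K$ on $(-\Delta,\Delta)$ with $K(0)=1$. We absorb the scale $h$ into $K$. Thus the Gaussian kernel is $\exp(-r^2/2h^2)$, and $h=\infty$ corresponds to $K\equiv1$. For a sample $\theta=(x_1,\dots,x_n)\in B^n$, set
$$
A_y(x)=K(\rho(x,y))\,\log_xy\otimes\log_xy,\qquad A(x)=\sum_{m=1}^nA_{x_m}(x). \tag{1}
$$
This is the local tangent covariance of Panaretos, Pham, and Yao (2014) without its normalizing factor, which does not affect the eigenvectors.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A(x)$, with orthonormal eigenvectors $e_1,\dots,e_d$. Let $B^*\subset B$ be the open set where the eigenvalues are distinct. On $B^*$, the $e_i$ are smooth local vector fields, determined up to sign. On $B_k=\{\lambda_k>\lambda_{k+1}\}$, the *principal subbundle*
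$$
D_k=\operatorname{span}(e_1,\dots,e_k)
$$
is smooth. "Almost every sample" refers to product volume on $B^n$, and so covers every sampling law with a joint density.

### 2.2 Definition of Principal Charts

*Definition 2.1 (Principal Chart).* A principal chart is a system of coordinates $(t_1,\dots,t_d)$ on an open subset of $B^*$ such that $\partial/\partial t_i$ is parallel to $e_i$ for every $i$.

The coordinate lines of such a chart are the integral curves that principal flows attempt to follow. Our theorems concern these curves and their direction fields. A work-maximizing flow need not itself be an integral curve.

Write $\operatorname{ad}_XY=[X,Y]$ for the Lie bracket. A subbundle is *involutive* if brackets of its sections are again sections. By the Frobenius theorem, this means that it is tangent to a foliation. It is *bracket generating at $x$* if its sections and their iterated brackets span $T_xM$. We use two further classical results (Agrachev and Sachkov 2004, chap. 5).

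- *Chow–Rashevskii.* If a family of vector fields is bracket generating at every point of a connected manifold, then any two points are joined by finitely many arcs of its integral curves.
- *Hermann–Nagano.* For a family of analytic vector fields, the dimension spanned by the fields and their iterated brackets is constant along each of their integral curves.

### 2.3 The Obstruction

Let $\operatorname{sn}_\kappa$ solve $f''+\kappa f=0$ with $f(0)=0$ and $f'(0)=1$. When $B$ has constant sectional curvature $\kappa$, define
$$
\Phi(r)=K(r)\,r^2/\operatorname{sn}_\kappa^2(r),\qquad \Phi(0)=1. \tag{2}
$$

**Proposition 2.1.** Let $D$ be the sum of the eigenspaces of a group of eigenvalues that is separated from the others near $x$. Let $X,Y$ be sections of $D$ with $X(x)=e_i$ and $Y(x)=e_j$, where $i\ne j$, and let $e_l\perp D$. With $T(a;b,c)=(\nabla_aA)(b,c)$, we have at $x$
$$
\langle[X,Y],e_l\rangle=\frac{T(e_i;e_j,e_l)}{\lambda_j-\lambda_l}-\frac{T(e_j;e_i,e_l)}{\lambda_i-\lambda_l}. \tag{3}
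$$
If the curvature is a constant $\kappa$, and $\log_xx_m=r_mu_m$ with $r_m\ge 0$ and $\|u_m\|=1$, this equals
$$
-\frac{\lambda_i-\lambda_j}{(\lambda_i-\lambda_l)(\lambda_j-\lambda_l)}\sum_{m=1}^n\Phi'(r_m)\operatorname{sn}_\kappa^2(r_m)\,\langle u_m,e_i\rangle\langle u_m,e_j\rangle\langle u_m,e_l\rangle. \tag{4}
$$

In constant curvature, then, the obstruction is a weighted co-skewness of the tangent principal scores. One kernel makes all the weights vanish.

*Definition 2.2 (Confocal Pair).* The pair $(B,K)$ is confocal if $B$ has constant sectional curvature $\kappa$ and $K(r)=\{\operatorname{sn}_\kappa(r)/r\}^2$ for $0<r<\Delta$.

## 3. CHARACTERIZATION OF MANIFOLDS AND KERNELS WITH PRINCIPAL CHARTS

**Theorem 3.1.** Fix $2\le k\le d-1$ and $n\ge k+1$. The following are equivalent.

(a) For every sample of size $n$, $D_k$ is involutive on $B_k$.

(b) For every sample of every size, each point of $B^*$ lies in a principal chart.

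(c) The pair $(B,K)$ is confocal.

Thus, merely asking that the first two directions be tangent to surfaces, for samples of three points, forces constant curvature and determines the kernel.

The theorem also bears on the choice of scale. The choice $h=\infty$ yields charts for all samples only in flat space. On the unit sphere its role passes to the decreasing kernel $(\sin r/r)^2$, which has no free bandwidth. In hyperbolic space the required kernel is increasing, so no nonincreasing kernel will do.

## 4. PRINCIPAL DIRECTIONS IN THE NONCONFOCAL CASE

A subbundle that is not involutive could still be tangent to a foliation of intermediate dimension, leaving some residual scores well defined. The next result excludes this for almost every sample.

*Definition 4.1 (Fully Twisted Point).* A point $x$ is fully twisted if $x\in B^*$ and, for every $i\ne j$, the vectors
$$
e_i,\quad e_j,\quad \operatorname{ad}_{e_i}e_j,\quad\dots,\quad\operatorname{ad}_{e_i}^{d-2}e_j \tag{5}
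$$
form a basis of $T_xM$.

**Theorem 4.1.** Suppose that the metric and the kernel are real analytic, and that $(B,K)$ is not confocal.

(a) If $n\ge d$, then for almost every sample the fully twisted points form an open subset of $B$ of full measure.

(b) If $n\ge d+1$, then for almost every sample each $\bar x\in B$ with $\sum_m\log_{\bar x}x_m=0$ is fully twisted. In particular, so is any Fréchet mean lying in $B$.

Part (b) needs its own argument, because the mean depends on the sample. It shows that no surface through the usual starting point of the flows can be everywhere tangent to the first two principal directions.

None of the sample sizes in Theorems 3.1 and 4.1 can be lowered. Take the Gaussian kernel on $\mathbb R^d$. At a point $x\in B_k$, consider the affine hull of $x,x_1,\dots,x_n$. The subbundle $D_k$ is tangent to this hull along it. If $n=k$, the hull is an integral manifold, so $D_k$ is involutive. If $n<d$, or if $n\le d$ and $x$ is the mean, the hull is a proper affine subspace, so bracket generation fails.

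## 5. PRINCIPAL DIRECTIONS IN SYMMETRIC SPACES

The null set in Theorem 4.1(a) might contain an isolated integral surface, or a hypersurface that the leading directions cannot cross. We rule out both in the following settings.

**(G)** $M$ is locally symmetric and $K$ is Gaussian, with any $0<h<\infty$. This includes Euclidean spaces, spheres, flat tori, planar shape spaces, Grassmannians, and positive definite matrices with the affine-invariant metric.

**(S)** $M$ has constant curvature $\kappa$, $K$ is analytic, and $\Phi(r)$ is not a polynomial in $q(r)=\int_0^r\operatorname{sn}_\kappa$. This includes $K\equiv1$ whenever $\kappa\ne0$, since $\Phi$ then has complex poles while $q$ is entire.

**(C)** $M=\mathbb R^d$, $K$ is Gaussian, and (1) is replaced by the locally centered field
$$
A(x)=\sum_mK(\|x_m-x\|)\,\{x_m-\mu(x)\}^{\otimes2},\qquad 
\mu(x)=\frac{\sum_mK(\|x_m-x\|)\,x_m}{\sum_mK(\|x_m-x\|)}.
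$$
Up to normalization, this is the version in Remark 1 of Akhøj et al. (2023).

**Theorem 5.1.** Assume (G), (S), or (C), and let $n\ge4d^4$. For almost every sample, the following hold.

(a) The set $B^*$ is connected and has full measure in $B$.

(b) At every $x\in B^*$ and for every $i\ne j$, the vectors $e_i$ and $\operatorname{ad}_{e_i}^\ell e_j$, $0\le\ell\le2d$, span $T_xM$.

(c) For every $2\le k\le d-1$, $D_k$ is bracket generating at every point of $B_k$.

**Corollary 5.1.** Under the same assumptions, and for almost every sample, any two points of $B^*$ are joined by finitely many arcs of integral curves of $e_1$ and $e_2$. For $2\le k\le d-1$, the sub-Riemannian distance defined by $D_k$ is finite on $B_k$. Moreover, no nonempty submanifold of $B_k$ of dimension less than $d$ has $D_k$ contained in all of its tangent spaces.

## 6. EXAMPLES

### 6.1 Four Points in Three Dimensions

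Let $d=3$ and let the curvature be constant. Take four observations whose logarithms at $\bar x$ are $(\pm\alpha,\pm\beta,\pm\gamma)$, with an even number of minus signs, where $\alpha>\beta>\gamma>0$. Put $r^2=\alpha^2+\beta^2+\gamma^2$, and suppose $K(r)>0$. The logarithms sum to zero, and $A(\bar x)=4K(r)\operatorname{diag}(\alpha^2,\beta^2,\gamma^2)$. Formula (4) gives
$$
\langle[e_1,e_2],e_3\rangle(\bar x)=-\frac{\Phi'(r)}{r\,\Phi(r)}\cdot\frac{\alpha\beta\gamma\,(\alpha^2-\beta^2)}{(\alpha^2-\gamma^2)(\beta^2-\gamma^2)}.
$$
For the Gaussian kernel, the factor $-\Phi'/(r\Phi)$ equals $h^{-2}$ in $\mathbb R^3$. On the unit sphere it equals
$$
h^{-2}-2(1-r\cot r)/r^2=h^{-2}-\tfrac23+O(r^2).
$$
Localization and positive curvature therefore twist the principal plane in opposite senses. The choice $h^2=3/2$ balances them to leading order, and the confocal kernel balances them exactly.

### 6.2 The Confocal Kernel on the Sphere

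On the unit sphere with $K(r)=(\sin r/r)^2$, the matrix $A(x)$ is the compression of $G=\sum_mx_mx_m^\top$ to $x^\perp$. Suppose $G$ has eigenvalues $g_0>\dots>g_d$, with unit eigenvectors $p_0,\dots,p_d$. Where all $\langle x,p_j\rangle$ are nonzero, the $\lambda_i(x)$ are the roots of
$$
\sum_{j=0}^d\frac{\langle x,p_j\rangle^2}{g_j-\lambda}=0.
$$
These are the classical sphero-conical coordinates, so the eigenvalues themselves provide a principal chart.

If $A$ is normalized by $n$, rather than by the sum of the weights, the variational flow from $p_0$ is also explicit. Since $G\le g_1I+(g_0-g_1)p_0p_0^\top$,
$$
\lambda_1(x)\le g_1+(g_0-g_1)\sin^2\rho(x,p_0).
$$
Equality holds along the great circle through $p_0$ and $p_1$, whose tangent is $e_1$. As $\sin^2$ increases on $[0,1]$, a unit arc of this circle maximizes the work among curves of length at most one from $p_0$. This is the argument of Proposition 5.1 of Panaretos, Pham, and Yao (2014), carried over to the sphere. The resulting circle is the first component of Tabaghi et al. (2023).

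## 7. DISCUSSION

For analytic metrics and kernels in dimension at least three, local principal directions behave in one of two ways. Either they form coordinates for every sample, or any two of them generically generate the whole tangent space. In the second case, a method based on several eigenvector fields must settle for approximate tangency, or restrict the paths along which it follows them.

This is not an effect of sampling noise. Under the hypotheses of Theorem 4.1, consider laws $P$ on a fixed closed ball in $B$, and put $A=\int A_y\,dP(y)$. The function $\Psi$ in the proof of that theorem is a polynomial in finitely many derivatives of $A$ at $x$. It is therefore analytic in $x$ and weakly continuous in $P$. Hence the laws with $\Psi\not\equiv0$ form an open set, which is dense because it contains almost every empirical measure with $n\ge d$. For all these laws, almost every point is fully twisted.

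The indicator kernel is not smooth, but it is covered piecewise. Wherever the set of active observations is locally constant, $A$ is the field of a subsample with $K\equiv1$. On a nonflat analytic domain, Theorem 4.1(a) thus applies wherever at least $d$ observations are active.

Some questions remain open. We have not proved Theorem 5.1 for every nonconfocal analytic pair. Nor have we treated the variant in Definition 1 of Akhøj et al. (2023), which recomputes the weights at the local mean. The bound $4d^4$ comes from a parameter count and is not claimed to be sharp. Finally, the results say nothing about the length of the connecting paths.

## APPENDIX

### Proofs of Formal Statements

We write $v_a=\langle v,a\rangle$ and $R_v=R(\cdot,v)v$, so that $\langle R_ba,a\rangle=\sec(a,b)$ for orthonormal $a,b$. For a point $x$ and orthonormal $a,b,c\in T_xM$, define
$$
\tau(v)=(\nabla_aA_y)(b,c)\big|_x,\qquad y=\exp_xv.
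$$
An observation placed at $x$ contributes nothing to $A(x)$ or to $\nabla A(x)$.

**Lemma A.1.** We have $\tau(v)=C(v)+O(\|v\|^4)$, where $C$ is a cubic form. In an orthonormal basis containing $a,b,c$, the coefficient of $v_av_bv_c$ in $C$ is
$$
-K''(0)-\tfrac13\{\sec(a,b)+\sec(a,c)\}. \tag{A.1}
$$
If (A.1) vanishes at all points and for all orthonormal triples, then $B$ has constant curvature. In constant curvature $\kappa$, for unit $u$,
$$
\tau(ru)=-\Phi'(r)\operatorname{sn}_\kappa^2(r)\,u_au_bu_c. \tag{A.2}
$$

*Proof.* Let $H$ be the Hessian of $\rho^2(\cdot,y)/2$ at $x$, so that $\nabla_a\log_xy=-Ha$. With $r=\|v\|$, differentiation of (1) gives
$$
\tau(v)=-\frac{K'(r)}r\,v_av_bv_c-K(r)\{\langle Ha,b\rangle v_c+\langle Ha,c\rangle v_b\}.
$$
The standard expansion $H=I-\frac13R_v+O(r^3)$ (e.g., Pennec 2018) yields
$$
C(v)=-K''(0)v_av_bv_c+\tfrac13\{\langle R_va,b\rangle v_c+\langle R_va,c\rangle v_b\}.
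$$
The coefficient of $v_av_b$ in $\langle R_va,b\rangle$ is $-\sec(a,b)$, which proves (A.1). If (A.1) always vanishes, permuting $a,b,c$ gives $\sec(a,b)=-\frac32K''(0)$. Since $d\ge3$, this covers every plane.

In constant curvature,
$$
H=u\otimes u+r\,\frac{\operatorname{sn}_\kappa'(r)}{\operatorname{sn}_\kappa(r)}\,(I-u\otimes u).
$$
Hence $\tau(ru)=-r^2\{K'+2K/r-2K\operatorname{sn}_\kappa'/\operatorname{sn}_\kappa\}u_au_bu_c$, which is (A.2). □

*Proof of Proposition 2.1.* Let $P$ be the orthogonal projection onto $D$. Differentiate $AP=PA$, apply the result to $e_j$, and pair with $e_l$. This gives
$$
(\lambda_j-\lambda_l)\langle(\nabla_aP)e_j,e_l\rangle=T(a;e_j,e_l).
$$
Since $Y=PY$, we have $\langle\nabla_aY,e_l\rangle=\langle(\nabla_aP)e_j,e_l\rangle$ at $x$, and similarly for $X$. Now (3) follows from $[X,Y]=\nabla_XY-\nabla_YX$, and (4) follows from (A.2). □

*Proof of Theorem 3.1.* Under (c), $\Phi\equiv1$, so (4) vanishes and (a) holds. For the same reason, each $e_l^\perp$ is involutive on $B^*$. Locally, then, $e_l$ is parallel to the nonvanishing gradient of a function $t_l$. These functions form a principal chart, which gives (b).

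We now assume (a) and prove (c) in two steps. Write
$$
w_m=K(\rho(x,x_m))^{1/2}\log_xx_m,
$$
so that $A(x)=\sum_m w_m\otimes w_m$. The map $x_m\mapsto w_m$ is a diffeomorphism near $x$. In both steps, all but $k+1$ observations are placed at $x$.

*Step 1: the curvature.* Fix $x$ and orthonormal $a,b,c$. Let $E\subset T_xM$ be a $(k+1)$-dimensional subspace containing them, with any orthonormal basis $u_1,\dots,u_{k+1}$. Take $x_m=\exp_x(ru_m)$ with $r$ small, and let $T$ be the resulting derivative of $A$ at $x$.

Let $S$ be a symmetric operator on $E$ with distinct eigenvalues. Choose it to have $a,b,c$ as eigenvectors, with eigenvalues $s_a,s_b,s_c$, where $s_c$ is the smallest eigenvalue of $S$. For small $\eta>0$, replace each $w_m$ by $(I+\eta S)^{1/2}w_m$. Then $A(x)$ equals $r^2K(r)(I+\eta S)$ on $E$ and vanishes on $E^\perp$. Thus $x\in B_k$, with $a,b\in D_k$ and $c\perp D_k$.

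By (a), the expression (3) vanishes. Multiplying it by $\eta$ and letting $\eta\to0$, we obtain
$$
\frac{T(a;b,c)}{s_b-s_c}=\frac{T(b;a,c)}{s_a-s_c}.
$$
Since $T$ does not depend on $S$, letting $s_a\to\infty$ gives $T(a;b,c)=\sum_m\tau(ru_m)=0$. Replacing $u_1$ by $-u_1$ shows that $\tau(v)=\tau(-v)$ for all small $v\in E$. Hence $C$ vanishes on $E$, and (A.1) is zero.

By Lemma A.1, the curvature is constant. The function (A.2) is odd in $u$, so it must vanish for small $r$ and $u\in E$. Therefore $\Phi'=0$ near zero.

*Step 2: the kernel.* Let $0<r<\Delta$. If $K(r)=0$, then $K'(r)=0$ by nonnegativity, and so $\Phi'(r)=0$.

Otherwise choose $x,x_1\in B$ at distance $r$, and write $\log_xx_1=ru_1$. Extend $u_1$ to an orthonormal family $u_1,\dots,u_{k+1}$. Choose $k$ further observations with
$$
w_{m+1}=\varepsilon(u_m+u_{m+1}),\qquad1\le m\le k,
$$
where $\varepsilon$ is so small that $\Phi'$ vanishes at their distances from $x$.

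On the span of the $u_m$, the matrix $A(x)$ is positive definite and tridiagonal, with nonzero entries next to the diagonal. By the three-term recurrence, an eigenvector of such a matrix is determined by its first coordinate. So the eigenvalues are distinct, and $\langle u_1,e_i\rangle\ne0$ for all $i\le k+1$.

In (4) with $(i,j,l)=(1,2,k+1)$, only the term $m=1$ survives, and it is a nonzero multiple of $\Phi'(r)$. Hence $\Phi'(r)=0$. Thus $\Phi\equiv1$, which is (c).

Finally, (b) makes $D_{d-1}$ involutive on $B^*$. When $k=d-1$ and $n=d$, both steps use involutivity only at points of $B^*$. So (b) also implies (c). □

The proof of Theorem 4.1 magnifies a point at which all eigenvalues coincide. The limit is a linear pencil of matrices, which we study first.

**Lemma A.2.** Let $N$ be a real symmetric $p\times p$ matrix that is not a multiple of the identity. There is a positive definite $S$ with distinct eigenvalues such that the leading unit eigenvector $f(t)$ of $S+tN$ has $f(0),f'(0),\dots,f^{(p-1)}(0)$ linearly independent.

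*Proof.* Put $\chi_S(\lambda,t)=\det(\lambda I-S-tN)$. We first find a complex symmetric $S$ for which $\chi_S$ is irreducible.

Choose real orthonormal $b,c$ with $b^\top Nc\ne0$, and set $\zeta_1=b+\mathrm ic$. Then $\zeta_1^\top\zeta_1=0$ and $\zeta_1^\top N\zeta_1\ne0$. Extend $\zeta_1$ to a basis of $\mathbb C^p$ with
$$
\zeta_\alpha^\top\zeta_\beta=\mathbf 1\{\alpha+\beta=p+1\}.
$$
The shift defined by $S\zeta_1=0$ and $S\zeta_\alpha=\zeta_{\alpha-1}$ is symmetric and nilpotent, of rank $p-1$. Its adjugate is therefore a nonzero multiple of $\zeta_1\zeta_1^\top$. Consequently,
$$
\chi_S(\lambda,0)=\lambda^p,\qquad\partial_t\chi_S(0,0)=\pm\operatorname{tr}\{\operatorname{adj}(S)N\}\ne0.
$$
By Eisenstein's criterion at the prime $t$, $\chi_S$ is irreducible.

Among polynomials of total degree $p$, reducibility over $\mathbb C$ is a Zariski closed condition. Hence $\chi_S$ is irreducible for almost every real symmetric $S$. Fix such an $S$ that is positive definite with distinct eigenvalues. Its leading eigenpair $(\lambda(t),f(t))$ along the pencil is analytic near $t=0$.

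Suppose that $\nu^\top f(t)\equiv0$ for a real $\nu\ne0$, and set
$$
\omega(\lambda,t)=\nu^\top\operatorname{adj}(\lambda I-S-tN)\,\nu.
$$
At $(\lambda(t),t)$ the adjugate is a multiple of $f(t)f(t)^\top$. So $\omega$ vanishes at infinitely many points of the irreducible curve $\chi_S=0$, and $\chi_S$ divides $\omega$. This is impossible, because $\omega$ has degree exactly $p-1$ in $\lambda$.

The components of $f$ are thus linearly independent analytic functions. Their Wronskian is nonzero at some arbitrarily small $t_0$. Replace $S$ by $S+t_0N$. □

**Lemma A.3.** Let $A^\theta$ be a smooth finite-dimensional family of symmetric tensor fields near $x$. Suppose that

1. $A^{\theta_0}(x)=\lambda I$;
2. the map $\theta\mapsto A^\theta(x)$ is a submersion at $\theta_0$;
3. $(\nabla_aA^{\theta_0})(b,c)\ne0$ at $x$ for some orthonormal $a,b,c$.

Then $x$ is fully twisted for some $\theta$ arbitrarily near $\theta_0$.

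*Proof.* Write $T(\xi)=\nabla_\xi A^{\theta_0}(x)$. We first consider the fields $\xi\mapsto S+T(\xi)$ on the Euclidean space $T_xM$.

The compression $N$ of $T(a)$ to $a^\perp$ is not a multiple of the identity. Let $S_0$ and $f$ be given by Lemma A.2, extend $S_0$ by $S_0a=0$, and take
$$
S=\eta^{-1}a\otimes a+S_0,\qquad \eta>0.
$$
The leading eigenvector $e_1$ of $S+T(\xi)$ is that of $a\otimes a+\eta\{S_0+T(\xi)\}$. It extends smoothly in $(\xi,\eta)$ to $\eta=0$, where it is the constant $a$.

Put $Q=I-e_1\otimes e_1$. Since $Qa$ vanishes at $\eta=0$, the matrix $Q\{S+T(\xi)\}Q$ also extends smoothly to $\eta=0$. There it is the compression of $S_0+T(\xi)$ to $a^\perp$. Its leading eigenvector, for $\xi$ near zero, is $e_2$. It follows that
$$
(\operatorname{ad}_{e_1}^\ell e_2)(0)\longrightarrow f^{(\ell)}(0)\qquad(\eta\to0).
$$
So, for small $\eta$, (5) is a basis at $\xi=0$ when $(i,j)=(1,2)$.

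To treat all pairs, write $S=\sum_ls_l\,a_l\otimes a_l$, with $(a_l)$ an oriented orthonormal frame and the $s_l$ distinct but in any order. The derivatives of an eigenpair of a symmetric matrix field $A$ are
$$
\partial\lambda_i=(\partial A)(e_i,e_i),\qquad 
\partial e_i=\sum_{l\ne i}\frac{(\partial A)(e_i,e_l)}{\lambda_i-\lambda_l}\,e_l. \tag{A.3}
$$
Consider the determinant of (5) at $\xi=0$, for the eigenvector fields extending $a_1$ and $a_2$. By repeated use of (A.3), it is a polynomial in the $a_l$ and the $(s_l-s_{l'})^{-1}$. After clearing denominators, it is an analytic function on the connected space $SO(d)\times\mathbb R^d$. We have shown that this function is not identically zero, so it is nonzero almost everywhere. Permuting labels, we conclude that $0$ is fully twisted for $S+T(\xi)$, for almost every $S$.

Fix such an $S$. By assumption 2, there is a smooth curve $\theta(\varepsilon)$ through $\theta_0$ with $A^{\theta(\varepsilon)}(x)=\lambda I+\varepsilon S$. In the rescaled normal coordinates $\xi\mapsto\exp_x(\varepsilon\xi)$, the operator field $\varepsilon^{-1}(A^{\theta(\varepsilon)}-\lambda I)$ converges to $S+T(\xi)$. The metric, divided by $\varepsilon^2$, converges to the Euclidean one. Both limits hold with all derivatives near $\xi=0$, so the rescaled eigenvector fields converge in the same sense. Hence $x$ is fully twisted for small $\varepsilon>0$. □

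*Proof of Theorem 4.1.*

*Step 1: an analytic equation for the exceptional set.* Let $J_{ij}$ be the determinant of (5) in a local analytic orthonormal frame. By (A.3), $\prod_{i\ne j}J_{ij}^2$ is a polynomial in the components of the $e_l$, the inverse eigenvalue gaps, and finitely many derivatives of $A$. Its coefficients are analytic in $x$. Its value does not depend on the signs or labels of the eigenvectors.

Averaging over signs expresses its dependence on the $e_l$ through the projections
$$
e_l\otimes e_l=\prod_{l'\ne l}\frac{A-\lambda_{l'}I}{\lambda_l-\lambda_{l'}}.
$$
Multiply by a high power of the discriminant of $A$, and average over labels. The result is a symmetric polynomial in the eigenvalues, and hence a polynomial in $A$ and its derivatives. One further factor of the discriminant makes it vanish at repeated eigenvalues. Its value is independent of the frame. We thus obtain an analytic function $\Psi(x,\theta)$ on $B\times B^n$ that is nonzero exactly when $x$ is fully twisted.

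*Step 2: one fully twisted configuration.* There are a point $x$, an orthonormal triple, and an integer $p\ge3$ such that, for unit $u$,
$$
\tau(ru)=r^p\{C_0(u)+O(r)\},
$$
where $C_0$ is a cubic form with a nonzero coefficient of $u_au_bu_c$. If (A.1) is somewhere nonzero, this holds with $p=3$. Otherwise the curvature is constant, the analytic function $\Phi$ is nonconstant, and the claim follows from (A.2).

We next choose unit vectors $u_1,\dots,u_{n_0}$ such that
$$
\sum_mu_m\otimes u_m=(n_0/d)I,\qquad\sum_mC_0(u_m)\ne0.
$$

For (a), take $n_0=d$ and an orthonormal basis with $C_0(u_1)\ne0$. Reverse $u_1$ if necessary.

For (b), take $n_0=d+1$ and the vertices of a regular simplex, so that $\sum_m u_m=0$. The tensor $\sum_m u_m^{\otimes3}$ is traceless. It is nonzero, since its value on $(u_1,u_1,u_1)$ is $1-d^{-2}$. Traceless symmetric 3-tensors form an irreducible representation of $O(d)$, so the orthogonal images of this tensor span them all. They include the symmetrization of $a\otimes b\otimes c$, with which $C_0$ pairs nontrivially. Hence some position of the simplex has $\sum_m C_0(u_m)\ne0$.

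In either case, consider the samples
$$
x_m=\exp_x\{r(I+S)u_m\}\quad(m\le n_0),\qquad x_m=x\quad(m>n_0),
$$
indexed by small symmetric $S$. At $S=0$, $A(x)$ is a multiple of the identity. Its derivative in the direction $S$ is $r^2\{2(n_0/d)S+O(r^2\|S\|)\}$. For small $r$, this derivative is invertible and $\sum_m\tau(ru_m)\ne0$. Lemma A.3 therefore gives a sample with $\Psi(x,\theta)\ne0$. In case (b), this sample also satisfies $\sum_m\log_xx_m=0$.

*Step 3: almost every sample.* A nonzero analytic function on a connected manifold has a null zero set. Part (a) follows by Fubini's theorem.

For (b), consider
$$
\mathcal C=\Big\{(x,z_1,\dots,z_n):x\in B,\ z_m\in\log_xB,\ \sum_mz_m=0\Big\}.
$$
This is an analytic manifold of dimension $nd$. It is connected, because its fibers over $B$ are star-shaped about zero. With $x_m=\exp_xz_m$, the function $\Psi$ is analytic on $\mathcal C$ and not identically zero, so its zero set is null. The smooth map $\mathcal C\to B^n$ is between manifolds of equal dimension, and so sends this set to a null set. □

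We turn to Theorem 5.1, and assume (G), (S), or (C) from now on. Use normal coordinates as a global analytic chart on $B$. A *curve functional* at $x$ acts on vector-valued functions $Z$ by
$$
L(Z)=\sum_{j=0}^{2d}\frac{d^j}{dt^j}\Big|_{t=0}c_j\big(Z(\gamma(t)),\,\partial Z(\gamma(t))\big). \tag{A.4}
$$
Here $\partial Z$ collects the first partial derivatives, the $c_j$ are linear forms, and $\gamma$ is a smooth curve with $\gamma(0)=x$. Without changing $L$, we may take $\gamma$ to be a polynomial of degree at most $2d$.

Suppose that $L$ acts on symmetric tensor fields and involves derivatives of order at most $\ell$. Its *symbol* $\sigma(v)$ is obtained by keeping the terms of order $\ell$ and making the substitution
$$
(\nabla_{a_1}\cdots\nabla_{a_\ell}Z)(b,c)\ \longmapsto\ v_{a_1}\cdots v_{a_\ell}v_bv_c.
$$
We call $L$ *effective of order $\ell$* if $\sigma$ is not divisible by $\|v\|^2$. Any nonzero product of real linear forms has this property.

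In case (C), for a fixed sample, we redefine
$$
A_y(x)=K(\|y-x\|)\{y-\mu(x)\}^{\otimes2},
$$
with the function $\mu$ held fixed as $y$ varies. In all three cases, the derivative of $A$ with respect to the sample is then
$$
\delta A=\sum_m\partial_yA_y\big|_{y=x_m}\,\delta x_m. \tag{A.5}
$$
In case (C), the variation of $\mu$ drops out because $\sum_mK(\|x_m-x\|)\{x_m-\mu(x)\}=0$.

**Lemma A.4.** If $L$ is effective, then the analytic function $\phi(y)=L(A_y)$ is not constant.

*Proof.* Let $L$ be based at $x$, with order $\ell$ and symbol $\sigma$.

*Case (C).* Here $\phi(x+v)$ is $e^{-\|v\|^2/2h^2}$ times a polynomial with leading part $h^{-2\ell}\sigma(v)$. Such a function is not constant on any open set.

*Case (S).* Write $\Phi=F\circ q$ near zero, with $F$ analytic, and put $q_y=q(\rho(\cdot,y))$. Then
$$
A_y=F(q_y)\,dq_y\otimes dq_y,\qquad\nabla dq_y=(1-\kappa q_y)\langle\cdot,\cdot\rangle.
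$$
By induction, $\nabla^jA_y$ equals $F^{(j)}(q_y)(dq_y)^{\otimes(j+2)}$ plus terms of lower degree in $dq_y$, with coefficients depending only on $q_y$ and the metric.

Since $F$ is not a polynomial, we can fix a small $r>0$ with $F^{(\ell)}(q(r))\ne0$. For $y=\exp_x(ru)$, we have $\nabla q_y(x)=-\operatorname{sn}_\kappa(r)u$. Thus $\phi(\exp_xru)$ is the restriction to the unit sphere of a polynomial in $u$ whose leading part is a nonzero multiple of $\sigma(u)$. If it were constant, then $\|u\|^2-1$ would divide this polynomial minus a constant. Then $\|u\|^2$ would divide $\sigma$, a contradiction.

*Case (G).* The curvature tensor is parallel, so the Jacobi equation gives
$$
H=H(v)=\beta(R_v),\qquad\beta(z)=\sqrt z\cot\sqrt z,\qquad v=\log_xy.
$$
The map $v\mapsto H(v)$ commutes with parallel transport. Hence the covariant derivatives of $A_y$ at $x$ are obtained by repeatedly applying the operators $\mathcal D_a=-\partial_{H(v)a}$ to $e^{-v\cdot v/2h^2}\,v\otimes v$. Since $H(v)$ is symmetric and $H(v)v=v$,
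$$
\mathcal D_a\big(e^{-v\cdot v/2h^2}f\big)=e^{-v\cdot v/2h^2}\big(h^{-2}v_af+\mathcal D_af\big). \tag{A.6}
$$

We continue these expressions to complex $v$, extending the inner product bilinearly. Choose a real unit $u$ at which $\sigma(u)\ne0$ and $R_u$ has maximal rank. Both conditions hold on open dense sets. The minors that vanish for all real $w$ also vanish for complex $w$, so $R_w$ has the same rank for complex $w$ near $u$. It is therefore zero on the spectral subspace belonging to the eigenvalues near zero. Its other eigenvalues lie inside a fixed finite union of circles contained in $\{z\ne0:|\arg(\pm z)|<\pi/4\}$.

The poles of $\beta$ lie on the positive real axis. In sectors of half-angle $\pi/4$ about the imaginary axis, $\beta(z)=O(1+|z|^{1/2})$. By the holomorphic functional calculus, $H$ is thus holomorphic and $O(1+\|v\|)$ on the cone
$$
\{e^{\mathrm i\pi/4}tw:\ t>0,\ w\in\mathbb C^d,\ \|w-u\|<\varepsilon\}.
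$$
By Cauchy's estimates, each $\mathcal D_a$ preserves a bound $O(\|v\|^p)$ at infinity, after narrowing the cone. It follows from (A.6) that
$$
e^{v\cdot v/2h^2}\phi(\exp_xv)
$$
continues holomorphically from a neighborhood of zero into the cone, where it equals $h^{-2\ell}\sigma(v)+O(\|v\|^{\ell+1})$ at infinity.

This is unbounded on the ray $v=e^{\mathrm i\pi/4}tu$. On that ray, however, $|e^{v\cdot v/2h^2}|=1$. So $\phi$ is not constant. □

The next lemma uses a dimension count of the kind that Sontag (2002) applied to identifiability.

**Lemma A.5.** If $n\ge4d^4$, there is a null set $\mathcal N\subset B^n$ with the following property. For $\theta\notin\mathcal N$, no effective curve functional, at any point of $B$, annihilates all the fields $\delta A$.

*Proof.* All the functions $\phi(y)=L(A_y)$ belong to one analytic family $\phi_\pi(y)$ that does not depend on the sample. In cases (G) and (S), the parameter $\pi$ consists of $\gamma$ and the $c_j$ in (A.4). In case (C), Leibniz's rule rewrites $L(A_y)$ as a curve functional applied to $K(\|y-\cdot\|)$ times the vector of monomials in $y$ of degree at most two. We use the parameters of that functional.

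In each case, the functional acts on at most $(d+1)(d+2)/2$ components. So $\pi$ ranges over an open set of dimension
$$
p\le(2d+1)\{d+(d+1)^2(d+2)/2\}<4d^4\le n.
$$

Suppose that an effective $L$ annihilates every $\delta A$. By (A.5) and Lemma A.4, each $x_m$ is a critical point of one nonconstant analytic function $\phi_\pi$. For each $m$, some derivative $\partial_y^{\alpha_m}\phi_\pi$ then vanishes at $x_m$ and has a nonzero gradient there.

For fixed multi-indices $\alpha_1,\dots,\alpha_n$, these conditions on $(\pi,\theta)$ define a manifold of dimension $p+nd-n<nd$. Its projection to $B^n$ is null. Let $\mathcal N$ be the union of these countably many projections. □

*Proof of Theorem 5.1.*

*(a)* The symmetric matrices with a repeated eigenvalue form a finite union of submanifolds, indexed by the multiplicities. Each has codimension at least two, and is invariant under adding multiples of $I$. A nonzero normal vector $N$ to one of them is therefore traceless. In particular, $Z\mapsto\operatorname{tr}\{NZ(x)\}$ is effective of order zero.

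Express $A$ in an orthonormal frame on $B$. By Lemma A.5, the map $(x,\theta)\mapsto A(x)$ is transverse to these submanifolds whenever $\theta\notin\mathcal N$. The transverse points of each preimage form a submanifold of $B\times B^n$ of codimension at least two. Apply Sard's theorem to its projection onto $B^n$. For almost every sample, the relatively closed set $B\setminus B^*$ is then a finite union of submanifolds of codimension at least two. Such a set is null and does not disconnect $B$.

*A common argument for (b) and (c).* Consider finitely many smooth equations
$$
G_\ell(x,\nu,\theta)=0,
$$
more in number than the dimension of $(x,\nu)$. Suppose that at some solution $\delta G_\ell=L_\ell(\delta A)$, where the $L_\ell$ are curve functionals along a common curve, and $L_\ell$ is effective of order $\ell$. Every nontrivial linear combination of the $L_\ell$ is then effective, as its term of highest order shows.

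If $\theta\notin\mathcal N$, the differentials of the $G_\ell$ are consequently independent at this solution. The solutions with independent differentials form a manifold of dimension less than $nd$. Hence almost every sample admits no solution of this kind. The same holds for countably many locally defined systems.

*(b)* Suppose that the span is deficient at $x\in B^*$. Put $X=e_i$ and $Y=e_j$. There is a covector $\nu$, of unit length in the chart, that annihilates $X$ and $Y$ and satisfies
$$
G_\ell:=\nu(\operatorname{ad}_X^\ell Y)(x)=0,\qquad1\le\ell\le2d.
$$
These are $2d$ equations, while $(x,\nu)$ has dimension $2d-1$. Their variations are
$$
\delta G_\ell=\nu\Big(\operatorname{ad}_X^\ell\delta Y+\sum_{s=0}^{\ell-1}\operatorname{ad}_X^s\big[\delta X,\operatorname{ad}_X^{\ell-1-s}Y\big]\Big)(x).
$$
By (A.3), $\delta X$ and $\delta Y$ depend linearly and pointwise on $\delta A$. The operator $\operatorname{ad}_X$ differentiates its argument only along the integral curve of $X$. So $\delta G_\ell$ is a curve functional of $\delta A$ along that curve, of order at most $\ell$.

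Its terms of order $\ell$ come from $\nu(\partial_X^\ell\delta Y-\partial_X^{\ell-1}\partial_Y\delta X)$. Writing $v_l=\langle v,e_l\rangle$, and using (A.3) and $\nu(e_i)=\nu(e_j)=0$, we find the symbol
$$
v_i^\ell\,v_j\sum_{l\ne i,j}\frac{(\lambda_i-\lambda_j)\,\nu(e_l)}{(\lambda_i-\lambda_l)(\lambda_j-\lambda_l)}\,v_l.
$$
This is a nonzero product of linear forms, so the common argument applies.

*(c)* The orthogonal projections of the coordinate vector fields onto $D_k$ are analytic on $B_k$ and span $D_k$. Given $x_0\in B_k$, let $X$ be one of them with $X(x_0)\ne0$. If its integral curve through $x_0$ meets $B^*$, then (b) and the Hermann–Nagano theorem give bracket generation at $x_0$. It remains to show that, for almost every sample, no such curve lies entirely outside $B^*$.

Suppose that one does. Choose a point $x$ on it at which the number of distinct eigenvalues is largest. Near $x$ along the curve, the multiplicities are constant. Some cluster of two or more eigenvalues therefore remains equal along the curve, and separated from the rest.

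The spectral projection of this cluster is a smooth function of $A$ nearby. Apply it to two suitable coordinate fields, and orthonormalize to obtain fields $a,b$. The function $f=A(a,b)$ vanishes along the curve near $x$, so
$$
G_\ell:=(X^\ell f)(x)=0,\qquad0\le\ell\le d.
$$
These are $d+1$ equations, while $x$ has dimension $d$.

Both $\delta f$ and $\delta X$ depend linearly and pointwise on $\delta A$. At $x$, the vectors $a,b$ share an eigenvalue $\lambda$, and hence
$$
\delta f=\delta A(a,b)+\lambda\,\delta\langle a,b\rangle=\delta A(a,b).
$$
Moreover,
$$
\delta G_\ell=X^\ell\delta f+\sum_{s=0}^{\ell-1}X^s\{(\delta X)X^{\ell-1-s}f\}.
$$
This is a curve functional along the integral curve of $X$, with symbol $\langle v,X\rangle^\ell v_av_b$. Since $X(x)\ne0$, it is effective of order $\ell$. There are finitely many choices of $k$, of the cluster, and of the coordinate fields, so the common argument completes the proof. □

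*Proof of Corollary 5.1.* The set $B_k$ is connected, because it contains the dense connected set $B^*$. The first two assertions follow from the Chow–Rashevskii theorem, applied on $B^*$ and on $B_k$. For the last, brackets of vector fields tangent to a submanifold remain tangent to it, which would contradict Theorem 5.1(c). □
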